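\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SF}{\emph{SF}}
\newcommand{\ageSF}{\Delta_{\mathrm{SF}}}

\begin{document}
\title{The Age--Feedback Tradeoff of Large\\ Unreliable Multiaccess Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes that report to a sink over a shared lossy channel keep it fresher when they learn which packets were decoded. We determine how many bits of feedback a given level of freshness requires in a large network. The channel is a slotted collision channel with independent losses and known, node-dependent success probabilities. Nodes have identities, a common clock and shared randomness. The sink broadcasts an average of $R$ error-free bits per slot, coded in any way. Our converses hold for every protocol and every number of nodes $M$. For $R>0$ they are matched as $M\to\infty$ with finitely many classes of nodes.

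For age deadlines, we obtain the tradeoff among feedback rate, deadlines and violation probabilities in terms of a closed-form function. For the average age of information (AoI), the tradeoff is given by a single-node causal distortion-rate function. We also prove that round robin with transmission until success exactly minimizes the largest AoI, for every $M$ and all success probabilities. A large network can match this AoI if and only if $R$ is at least an explicit weighted entropy. A shortfall of $\delta\to0$ bits raises the AoI by the fraction $(1+o(1))\delta/\log_2(1/\delta)$.
\end{abstract}

\section{Introduction}
A monitoring network may have thousands of sensors that report to one access point, the \emph{sink}. The sensors, or \emph{nodes}, share a wireless channel and lose packets at different rates. What matters to the application is how old the sink's latest report from each node is. The time average of this age is the node's age of information (AoI).

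Kaul and Yates~\cite{KY} compared two designs for such a network. In scheduled access with feedback, nodes take turns and every packet is acknowledged. We write \SF{} for the version in which a turn lasts until a packet is decoded. In slotted ALOHA there is no schedule and no feedback. They showed that when all nodes must have the same AoI, ALOHA is worse than \SF{} by a factor of about $2e$ in large networks. Their motivating question was whether scheduling and acknowledgments justify their cost.

That comparison concerns two protocols, and it assigns no cost to feedback. We ask instead for the best age that \emph{any} protocol can attain when the sink may broadcast $R$ bits per slot. The sink may delay acknowledgments, compress them jointly across nodes, make deliberate errors, or replace them with scheduling commands. We assume independent losses with known probabilities, error-free feedback, and nodes with identities, a common clock and shared randomness. We prove converses for every network size. For $R>0$, we prove that they are tight in large networks with finitely many classes of nodes.

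The paper and its contributions are organized as follows. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:unlimited} establishes the benchmark. For arbitrary success probabilities, \SF{} exactly minimizes the largest average of any nondecreasing age penalty (Theorem~\ref{thm:sf}).

Sections~\ref{sec:deadline} and~\ref{sec:aoi} contain the main results. Theorem~\ref{thm:deadline} characterizes the age deadlines and violation probabilities that a feedback rate supports, through a function found in closed form in Lemma~\ref{lem:J}. Theorem~\ref{thm:aoi} characterizes the attainable AoI vectors. Section~\ref{sec:symmetric} finds the least feedback rate at which a large network matches \SF{}, and the loss just below that rate (Theorem~\ref{thm:sym}). Section~\ref{sec:conclusions} concludes. Proofs are in the appendices.

\section{Related Work}\label{sec:related}
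With full feedback, serving the oldest node first is optimal when nodes are statistically identical~\cite{Kadota,Sun}. For unequal channels, \cite{Kadota} gives a lower bound and approximation guarantees for weighted AoI, and~\cite{Jiang} studies the near-optimality of round robin. The closest result to Theorem~\ref{thm:sf} is in~\cite{SSJ}, where oldest-first is shown to minimize the average of the instantaneous maximum age. Our objective, the maximum of the nodes' averages, is different. Our proof uses the workload accounting that Hou, Borkar and Kumar~\cite{HBK} introduced for packet deadlines.

The effect of feedback on age has been studied by making acknowledgments present or absent~\cite{Arafa,MB}, or lossy or delayed~\cite{ZhuImperfect,BU}. Schedules without feedback are designed in~\cite{LUA}. Random access is studied with feedback in~\cite{Chen,Topbas} and without it in~\cite{ZhuNoFB}. These works fix the form of the feedback. To our knowledge, the optimum over all feedback codes of a given rate was not known.

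The closest work on compressing feedback is by Kal{\o}r, Kotaba and Popovski~\cite{KKP}. They bound the length of a joint acknowledgment that allows errors and study its effect on retransmissions. Kang and Yu~\cite{KangYu} find the feedback needed to schedule a random set of active users. Neither work treats age.

The idea of bounding protocol overhead by a rate-distortion function is due to Gallager~\cite{Gallager}. Causal rate-distortion functions are standard in control under communication constraints~\cite{TSM,KH}, and dynamic decisions with a mutual information cost are studied in~\cite{SSM}. Our protocols use the channel simulation theorem of Li and El Gamal~\cite{LEG}.

\section{Multiaccess Network Model}\label{sec:model}
The uplink is that of~\cite{KY}. There are $M$ nodes, and slot $t$ is the interval $(t-1,t]$. Each packet occupies a slot and carries a fresh sample of its sender's state. Simultaneous packets are all lost. A slot in which only node $i$ transmits is an \emph{attempt} by node $i$. It is decoded with known probability $p_i\in(0,1)$, independently of everything else, and is then an \emph{update}. We write $q_i=1-p_i$. Logarithms are to base $2$, and $h$ is the binary entropy function.

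Let $a_i(t)$ be the time from node $i$'s latest update to the end of slot $t$, with $a_i(0)=0$. The age is $\Delta_i(t+x)=1+a_i(t)+x$ for integer $t$ and $0\le x<1$. The AoI and the \emph{violation probability} for deadline $d$ are
\begin{align}
\Delta_i&=\limsup_{T\to\infty}\frac1T\int_0^T\E[\Delta_i(t)]\,dt,\\
V_i(d)&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Prb[a_i(t)\ge d].
\end{align}

Let $U$ be a source of randomness that is available to all nodes and the sink and is independent of the channel. At the end of slot $t$, the sink broadcasts a binary word $Y_t$ without error. This word may be any function of $U$ and the channel outcomes so far. Each node's decision in slot $t$ is a function of $U$ and $Y^{t-1}=(Y_1,\dots,Y_{t-1})$. A \emph{protocol} is any choice of these functions. In particular, it may allow collisions.

Given $(U,Y^{t-1})$, the possible values of $Y_t$ must form a prefix-free set. Thus the sink may be silent when the nodes expect silence, but it cannot signal for free through timing. The \emph{feedback rate} is
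\begin{equation}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[\text{length of }Y_t].
\end{equation}

For asymptotic statements we use \emph{class networks}. There are finitely many classes. Class $c$ has $\alpha_cM$ nodes with success probability $p_c$, where $\alpha_c>0$ and $\sum_c\alpha_c=1$. These parameters stay fixed as $M\to\infty$ through values for which every $\alpha_cM$ is an integer.

\section{Scheduled Access With Unlimited Feedback}\label{sec:unlimited}
Under \SF{}, every node's inter-update time is distributed as $Z=G_1+\dots+G_M$, where the $G_i$ are independent geometric$(p_i)$ variables on $\{1,2,\dots\}$. The common AoI is~\cite{KY}
\begin{equation}
\ageSF=\frac12\Biggl[1+\sum_i\frac1{p_i}+\frac{\sum_ip_i^{-2}}{\sum_ip_i^{-1}}\Biggr].
\end{equation}
For a penalty $f$, let $\bar f_i=\limsup_T\frac1T\sum_{t\le T}\E[f(a_i(t))]$.

\begin{theorem}\label{thm:sf}
For every $M$, every protocol and every nondecreasing $f\ge0$,
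\begin{equation}\label{eq:sf}
\sum_{i=1}^M\frac{\bar f_i}{p_i}\ \ge\ \E\Biggl[\sum_{a=0}^{Z-1}f(a)\Biggr].
\end{equation}
Under SF, equality holds and all $\bar f_i$ are equal. Hence SF minimizes $\max_i\bar f_i$. In particular, every protocol has $\max_i\Delta_i\ge\ageSF$.
\end{theorem}

The proof is in Appendix~\ref{app:sf}. Symmetric ALOHA has AoI $\frac12+\inf_{\beta>0}\beta^{-1}\prod_i(1+\beta/p_i)$~\cite{KY}. The choice $1/\beta=\sum_i1/p_i$ shows that this is less than $2e\ageSF$. So, in the largest AoI, ALOHA is within a factor $2e$ of every protocol in every network.

\section{Age Deadlines With Limited Feedback}\label{sec:deadline}
Consider one turn of one node, with success probability $p=1-q$. Let $G$ be the geometric$(p)$ index of the first attempt that would be decoded, and let $N\ge0$ be the number of attempts made. We call $(G,N)$ a \emph{stopping rule} if, for each $j$, $\Prb[N=j\mid G=g]$ is the same for all $g>j$. This says that the decision to stop cannot depend on future outcomes. For $n\ge0$ and $0\le\eps\le1$, define
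\begin{equation}
J_p(n,\eps)=\inf\{I(G;N):\E[N]\le n,\ \Prb[N<G]\le\eps\},
\end{equation}
where the infimum is over stopping rules and $\inf\emptyset=\infty$.

Let $\zeta_S=q^S[1-p(n-S)]$. Since $\zeta_S-\zeta_{S-1}=p^2q^{S-1}(n-S)$, we have $1-pn=\zeta_0\le\zeta_1\le\dots\le\zeta_{\lfloor n\rfloor}$.

\begin{lemma}\label{lem:J}
The function $J_p$ is convex, lower semicontinuous and nonincreasing in each argument. It is infinite if $\eps<\zeta_0$ and zero if $\eps\ge\zeta_{\lfloor n\rfloor}$. Otherwise, let $S$ be the integer with $1\le S<n$ and $\zeta_{S-1}\le\eps<\zeta_S$, and put
\begin{equation}
\tau=n-S,\qquad v=\frac{q^S-\eps}{p\tau}.
\end{equation}
If $qv\ge\eps$, then
\begin{equation}\label{eq:J1}
J_p(n,\eps)=h(q^S)+\tau[h(qv)-h(v)]-h(\eps).
\end{equation}
If $qv<\eps$, then $\tau<1$ and
\begin{equation}\label{eq:J2}
J_p(n,\eps)=h(q^S)-\tau h(v)-(1-\tau)h\Bigl(\frac{q^S-\tau v}{1-\tau}\Bigr).
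\end{equation}
Whenever $J_p$ is finite, the infimum is attained.
\end{lemma}

A general protocol need not have turns, and its feedback may mix outcomes from many nodes and times. Nevertheless, $J_p$ determines what it can achieve.

\begin{theorem}\label{thm:deadline}
(a) Let $M$ be arbitrary and let $d_1,\dots,d_M$ be positive integers. If a protocol with feedback rate at most $R$ has $V_i(d_i)\le\eps_i$ for all $i$, then there are $n_i\ge0$ with
\begin{equation}\label{eq:region}
\sum_{i=1}^M\frac{n_i}{d_i}\le1,\qquad
\sum_{i=1}^M\frac{J_{p_i}(n_i,\eps_i)}{d_i}\le R.
\end{equation}
(b) In a class network, let $R>0$, $\theta_c>0$, $n_c\ge0$ and $\eps_c\in[0,1]$ satisfy
\begin{equation}\label{eq:regionc}
\sum_c\frac{\alpha_cn_c}{\theta_c}\le1,\qquad
\sum_c\frac{\alpha_cJ_{p_c}(n_c,\eps_c)}{\theta_c}\le R.
\end{equation}
For every $\delta>0$ and all large $M$, some protocol with feedback rate at most $R$ has $V_i((1+\delta)\theta_cM)\le\eps_c+\delta$ for every class $c$ and every node $i$ in it.
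\end{theorem}

Note that~\eqref{eq:regionc} is~\eqref{eq:region} with $d_i=\theta_cM$, because convexity lets us average the $n_i$ within a class. Lemma~\ref{lem:J} is proved in Appendix~\ref{app:J}, and Theorem~\ref{thm:deadline} in Appendices~\ref{app:converse} and~\ref{app:direct}.

\subsection{Observations}
In a large homogeneous network, deadline $\theta M$ with violation probability $\eps$ requires $J_p(\theta,\eps)/\theta$ bits per slot. For $p=1/2$ and vanishing violation probability, \eqref{eq:J1} gives the following rates.
\begin{center}
\begin{tabular}{l|cccc}
Deadline & $2M$ & $2.5M$ & $3M$ & $4M$\\ \hline
Bits per slot & $1$ & $0.4$ & $0.208$ & $0.069$
\end{tabular}
\end{center}
No rate supports $\theta<2$. Relaxing the tightest deadline by a quarter saves $60\%$ of the feedback.

The scheme of~\cite{KY} limits the number of attempts in a turn from above. The optimal rule in Appendix~\ref{app:J} begins with a \emph{minimum} of $S$ unacknowledged attempts. After that, the sink releases nodes at random. When $\eps=0$, it releases only nodes that have updated, but it generally retains some of these as well. The resulting extra attempts are what make the feedback cheaper to describe.

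\section{Age of Information With Limited Feedback}\label{sec:aoi}
AoI penalizes irregular inter-update times, so we measure how regular feedback can make them. Let $X_1,X_2,\dots$ be i.i.d.\ Bernoulli$(p)$ outcomes of a node's attempts. Let $W_j\ge0$ be the wait before attempt $j$. The time since the last update, at attempt $j$, is
\begin{equation}\label{eq:B}
B_1=W_1,\qquad B_{j+1}=W_{j+1}+(1-X_j)B_j.
\end{equation}
The waits are \emph{causal} if $(X_j,X_{j+1},\dots)$ is independent of $(X^{j-1},W^j)$ for every $j$. For $r\ge0$, define
\begin{equation}\label{eq:Dk}
D_{p,k}(r)=\inf\ \frac1k\sum_{j=1}^k\E[(B_j-1)^2],
\end{equation}
where the infimum is over causal $W^k$ with $I(X^k;W^k)\le kr$. Let $D_p(r)=\sup_kD_{p,k}(r)$.

\begin{lemma}\label{lem:D}
The functions $D_{p,k}$ and $D_p$ are convex, continuous and nonincreasing on $[0,\infty)$, and
\begin{equation}\label{eq:Dgap}
0\le D_p(r)-D_{p,k}(r)\le\frac{6}{p^3k}.
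\end{equation}
We have $D_p(0)=(1-p)/(2-p)$, and $D_p(r)=0$ if and only if $r\ge h(p)$. As $\delta\downarrow0$,
\begin{equation}\label{eq:Dasym}
D_p(h(p)-\delta)=(1+o(1))\frac{\delta}{\log(1/\delta)}.
\end{equation}
\end{lemma}

We do not have a closed form for $D_p$. However, \eqref{eq:Dk} is a convex program in the conditional law of $W^k$ given $X^k$, it does not involve $M$, and~\eqref{eq:Dgap} bounds its error.

\begin{theorem}\label{thm:aoi}
(a) Let $M$ be arbitrary. If a protocol with feedback rate at most $R$ has finite $\Delta_1,\dots,\Delta_M$, then there are $x_i>0$ and $r_i\ge0$ with $\sum_ix_i\le1$, $\sum_ix_ir_i\le R$ and
\begin{equation}\label{eq:aoi}
\Delta_i\ge\frac{1}{2p_ix_i[1-D_{p_i}(r_i)]},\qquad1\le i\le M.
\end{equation}
(b) In a class network, let $R>0$, $x_c>0$ and $r_c\ge0$ satisfy $\sum_c\alpha_cx_c\le1$ and $\sum_c\alpha_cx_cr_c\le R$. For every $\delta>0$ and all large $M$, some protocol with feedback rate at most $R$ has
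\begin{equation}
\Delta_i\le\frac{(1+\delta)M}{2p_cx_c[1-D_{p_c}(r_c)]}
\end{equation}
for every class $c$ and every node $i$ in it.
\end{theorem}

In~\eqref{eq:aoi}, $x_i$ is node $i$'s share of the slots and $r_i$ is the feedback spent per attempt. Without the factor $1-D_{p_i}(r_i)$, this is the usual throughput bound on AoI, as in~\cite{Kadota}. That factor is the whole first-order cost of limited feedback. The proofs are in Appendices~\ref{app:D}--\ref{app:direct}.

\section{Symmetric Updating Systems}\label{sec:symmetric}
Suppose that all nodes are equally important. In a class network, let $\Delta^*_M(R)$ be the infimum of $\max_i\Delta_i$ over protocols with feedback rate at most $R$. Define
\begin{equation}
A_\infty=\sum_c\frac{\alpha_c}{2p_c},\quad
w_c=\frac{\alpha_c}{2p_cA_\infty},\quad
R^*=\sum_cw_ch(p_c).
\end{equation}
Then $\ageSF/M\to A_\infty$, and $w_c$ is the share of slots that \SF{} gives to class $c$.

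\begin{theorem}\label{thm:sym}
In a class network with $R>0$, $\Delta^*_M(R)/\ageSF$ converges as $M\to\infty$ to
\begin{equation}\label{eq:Phi}
\Phi(R)=\min\max\Biggl\{\sum_c\frac{w_c}{1-D_c},\ \frac1R\sum_c\frac{w_cr_c}{1-D_c}\Biggr\},
\end{equation}
where $D_c=D_{p_c}(r_c)$ and the minimum is over $0\le r_c\le h(p_c)$. Moreover:
\begin{enumerate}
\item $\Phi(R)=1$ if and only if $R\ge R^*$.
\item $\Phi(R^*-\delta)=1+(1+o(1))\delta/\log(1/\delta)$ as $\delta\downarrow0$.
\item $\Phi(R)\to2-(\sum_c\alpha_c/p_c)^{-1}$ as $R\downarrow0$.
\item With a single class, $\Phi(R)=1/[1-D_p(R)]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sym}. The theorem assigns a cost to each part of the factor $2e$ of~\cite{KY}. A schedule with a vanishing feedback rate reduces that factor to $2-\bar p$, where $\bar p$ is the harmonic mean of the success probabilities. Reducing it to $1$ takes exactly $R^*$ bits per slot. The leading term of the loss just below $R^*$ is the same for all class networks.

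\section{Conclusions}\label{sec:conclusions}
We characterized the tradeoff between age and feedback rate for large class networks with independent losses and error-free feedback. For deadlines, it reduces to a stopping problem with a closed-form solution. For AoI, it reduces to a single-node causal distortion-rate function. Round robin with transmission until success is exactly optimal for symmetric updating, and matching it in a large network requires $R^*$ bits per slot. We have not addressed noisy feedback or the computational cost of the feedback code.

\appendices
\section{Proof of Theorem~\ref{thm:sf}}\label{app:sf}
\begin{IEEEproof}
Fix $t\ge d$ and consider slots $t-d+1,\dots,t$. Generate the outcomes of node $i$'s attempts in this window by reading successive entries of a fresh i.i.d.\ Bernoulli$(p_i)$ sequence. Let $G_i$ be the index of its first success, and let $N_i$ be the number of attempts. The event $\{N_i\ge j,\,G_i\ge j\}$ is independent of entry $j$. Hence
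\[
\Prb[a_i(t)<d]=\Prb[N_i\ge G_i]=p_i\E[\min(N_i,G_i)].
\]
A slot holds at most one attempt, so $\sum_i\min(N_i,G_i)\le\min(d,Z)$. Since $\E[Z]=\sum_i1/p_i$,
\begin{equation}\label{eq:tail}
\sum_i\frac{\Prb[a_i(t)\ge d]}{p_i}\ge\E[(Z-d)^+].
\end{equation}
Write $f(a)=f(0)+\sum_{d\ge1}[f(d)-f(d-1)]\mathbf 1\{a\ge d\}$. Averaging~\eqref{eq:tail} over $t$ and applying Fatou's lemma gives~\eqref{eq:sf}. Under \SF{}, the renewal reward theorem gives $\bar f_i=\E[\sum_{a<Z}f(a)]/\E[Z]$ for every $i$. For AoI, take $f(a)=a+3/2$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:J}}\label{app:J}
\subsection{General Properties}
Monotonicity is clear. The constraints are linear in the conditional law of $N$, and mutual information is convex in it, so $J_p$ is convex. A sequence of stopping rules with bounded $\E[N]$ is tight. Its limit points are stopping rules. Along a convergent subsequence, $\Prb[N<G]$ converges, while $\E[N]$ and $I(G;N)$ are lower semicontinuous. Thus $J_p$ is lower semicontinuous and the infimum is attained.

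Take a stopping rule with $\E[N]<\infty$. Let $\pi_j=\Prb[N\ge j]$. Let $u_j$, $s_j$ and $v_j$ be the probabilities of $\{G>j\}$ given $N\ge j$, $N=j$ and $N>j$, respectively. Terms conditioned on null events are omitted below. Then $u_0=1$ and
\[
\pi_ju_j=\Prb[N=j]s_j+\pi_{j+1}v_j.
\]
The definition of a stopping rule gives $u_{j+1}=qv_j$, and
\begin{equation}\label{eq:moments}
\E[N]=\sum_{j\ge0}\pi_{j+1},\qquad
\Prb[N\ge G]=p\sum_{j\ge0}\pi_{j+1}v_j.
\end{equation}
So $\eps<1-pn$ is infeasible. If $N$ is independent of $G$, has mean $n$ and takes values in $\{\lfloor n\rfloor,\lfloor n\rfloor+1\}$, then $\Prb[N<G]=\zeta_{\lfloor n\rfloor}$. This settles the two extreme cases.

For a bounded function $f$ on $[0,1]$, define
\[
\mathcal G(f)=\sum_{j\ge0}\bigl[\Prb[N=j]f(s_j)+\pi_{j+1}f(v_j)-\pi_jf(u_j)\bigr].
\]
This is linear in $f$ and nonnegative for convex $f$. Since $u_{j+1}=qv_j$, we also have
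\begin{align}
\mathcal G(f)={}&-f(1)+\sum_j\Prb[N=j]f(s_j)\nonumber\\
&+\sum_j\pi_{j+1}[f(v_j)-f(qv_j)].\label{eq:G}
\end{align}
The chain rule and data processing give
\begin{equation}\label{eq:chain}
I(G;N)=\sum_j\pi_jI(G;\mathbf 1\{N=j\}\mid N\ge j)\ge\mathcal G(-h).
\end{equation}
Equality holds if each decision to stop at $j$ depends on $G$ only through $\mathbf 1\{G>j\}$.

\subsection{The Optimal Rule}
The inequalities $\zeta_{S-1}\le\eps<\zeta_S$ say that $q^S<v\le q^{S-1}$. If $qv\ge\eps$, put $s=\eps$. If $qv<\eps$, then $q^S=\eps+p\tau v>(q+p\tau)v$, so $\tau<1$. In this case put $s=(q^S-\tau v)/(1-\tau)$. Then $\eps=(1-\tau)s+\tau qv$, so $s>qv$. In both cases $0\le s<q^S<v$.

Never stop at $j<S$. At $j\ge S$, stop if $u_j<s$. If $u=u_j\in[s,v)$, stop with probability
\[
\frac{v-u}{v-s}\cdot\frac su\ \text{ if }G>j,\qquad
\frac{v-u}{v-s}\cdot\frac{1-s}{1-u}\ \text{ if }G\le j.
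\]
Both numbers lie in $[0,1]$, and Bayes' rule gives $s_j=s$ and $v_j=v$. Thus $u_S=q^S$, and $u_j=qv$ for $j>S$.

If $qv\ge\eps$, then $N$ has at most a geometric tail and $\Prb[N<G]=s=\eps$. If $qv<\eps$, then $N\in\{S,S+1\}$ and $\E[N]=S+\tau$. In either case, \eqref{eq:moments} reads
\[
\Prb[N\ge G]=1-q^S+pv(\E[N]-S).
\]
Hence both $\E[N]=n$ and $\Prb[N<G]=\eps$. Equality holds in~\eqref{eq:chain}, and~\eqref{eq:G} evaluates $I(G;N)$ as~\eqref{eq:J1} or~\eqref{eq:J2}.

\subsection{The Lower Bound}
Assume first that $\eps>\max(0,\zeta_{S-1})$, so that $0<s<v<1$. Let $\kappa(x)=0$ for $x\le s$, and
\[
\kappa(x)=h(s)+h'(s)(x-s)-h(x),\qquad x>s.
\]
Then $-h-\kappa$ is convex, and it is affine on $[s,1]$.

Let $\psi(x)=\kappa(x)-\kappa(qx)$. It is continuous on $[0,1]$ and continuously differentiable on $[0,1)$. Within $(0,1)$,
\[
\psi''(x)\ln2=
\begin{cases}
0,&x<s,\\
1/[x(1-x)],&s<x<s/q,\\
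p/[x(1-x)(1-qx)],&x>s/q.
\end{cases}
\]
So $\psi$ is convex, nonnegative and nondecreasing. Let $\lambda(x)=\lambda_0+\lambda_1x$ be its tangent at $v$. Then $\lambda_0\le0\le\lambda_1$.

Let $\chi=\psi$ on $[0,v]$ and $\chi=\lambda$ on $[v,1]$. Then $\chi\ge\max(0,\lambda)$, and $\psi-\chi$ is convex. Define the finite sum
\[
\Psi(x)=\sum_{m\ge0}\chi(q^mx).
\]
We have $\Psi\ge0$, $\Psi=0$ on $[0,s]$, and $\Psi(x)-\Psi(qx)=\chi(x)$. Since $\kappa(x)=\sum_m\psi(q^mx)$,
\[
(-h-\Psi)(x)=(-h-\kappa)(x)+\sum_{m\ge0}(\psi-\chi)(q^mx).
\]
This function is convex, and it is affine on $[s,v]$. By \eqref{eq:moments}--\eqref{eq:chain}, every feasible stopping rule therefore satisfies
\begin{align*}
I(G;N)&\ge\mathcal G(-h)\ge\mathcal G(\Psi)\\
&\ge-\Psi(1)+\sum_j\pi_{j+1}\lambda(v_j)\\
&\ge-\Psi(1)+\lambda_0n+\lambda_1(1-\eps)/p.
\end{align*}
For the rule constructed above, $s_j\le s$ and $v_j\ge v$ at every stage. Whenever both decisions have positive probability, $(s_j,v_j)=(s,v)$. Both constraints are tight. So every inequality is an equality, and the rule is optimal.

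It remains to treat $\eps=\max(0,\zeta_{S-1})$. Formulas~\eqref{eq:J1} and~\eqref{eq:J2} agree when $qv=\eps$, so together they are continuous in $\eps$. Let $\eta\downarrow0$ in $J_p(n,\eps)\ge J_p(n,\eps+\eta)$. This gives the remaining lower bound.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:D}}\label{app:D}
\subsection{Truncation and Splitting}
The variable $B_j$ is the sum of the waits since the last success. If we replace each $W_j$ by $\min(W_j,1)$, then $B_j$ either is unchanged or decreases to a value that is at least $1$. This preserves causality, and it increases neither $(B_j-1)^2$ nor the mutual information. So we may assume $W_j\le1$ in~\eqref{eq:Dk}. Then
\begin{equation}\label{eq:run}
B_j\le L_j,\qquad(B_j-1)^2\le L_j^2,
\end{equation}
where $L_j-1$ is the number of consecutive failures just before attempt $j$. The variable $L_j$ is stochastically at most geometric$(p)$.

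Causality is a linear constraint on the conditional law of $W^k$. Hence $D_{p,k}$ is convex and nonincreasing, and so continuous for $r>0$. By Pinsker's inequality, a feasible law is within $O(\sqrt{kr})$ in total variation of the product of its marginals. This product is feasible for $r=0$, and the cost is bounded. So $D_{p,k}$ is also continuous at $0$.

\begin{lemma}\label{lem:split}
Let $X=(X_1,X_2,\dots)$. Let the waits $W_j\ge0$ and a bounded integer $K\ge0$, with $\E[K]>0$, be functions of a random element $Q$ with $I(X;Q)<\infty$. Suppose that $(X_j,X_{j+1},\dots)$ is independent of $(X^{j-1},W^j,\min(K,j))$ for each $j$. Then $K'=k\lceil K/k\rceil$ satisfies
\[
\E\Biggl[\sum_{j\le K'}(B_j-1)^2\Biggr]\ge\E[K']\,D_{p,k}\biggl(\frac{I(X;Q)}{\E[K']}\biggr).
\]
\end{lemma}
\begin{IEEEproof}
Divide the attempts into blocks of $k$. Let $X_{[m]}$ be the outcomes in block $m$. Let $\hat W_{[m]}$ be its waits, with the first wait replaced by the value of $B$ at the block's first attempt. Recursion~\eqref{eq:B}, restarted with $\hat W_{[m]}$, reproduces the $B_j$ of the block.

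The event $E_m=\{K>(m-1)k\}$ is independent of $X_{[m]}$. Given $E_m$, the waits $\hat W_{[m]}$ are causal. So the conditional cost of the block is at least $kD_{p,k}(I_m/k)$, where $I_m=I(X_{[m]};\hat W_{[m]}\mid E_m)$. Independence of the blocks of outcomes gives
\[
I(X;Q)\ge\sum_mI(X_{[m]};Q,X^{(m-1)k})\ge\sum_m\Prb[E_m]I_m.
\]
Since $\sum_mk\Prb[E_m]=\E[K']$, Jensen's inequality and monotonicity finish the proof.
\end{IEEEproof}

\subsection{Concatenation}
Concatenate independent copies of a causal block of length $k$ with waits in $[0,1]$. At position $j$ of a block, the true $B$ differs from its value in the isolated block only if the first $j-1$ attempts of the block fail. By~\eqref{eq:run}, the expected extra cost per block is at most
\begin{equation}\label{eq:carry}
\sum_{j\ge1}q^{j-1}\E[(j-1+G)^2]\le\frac{\E[(G+G')^2]}{p}\le\frac6{p^3},
\end{equation}
where $G$ and $G'$ are independent geometric$(p)$ variables. Take $k'$ copies and apply Lemma~\ref{lem:split} with block length $k'$, $K=kk'$ and $Q=W^K$. We get $D_{p,k'}(r)\le D_{p,k}(r)+6/(p^3k)$, which proves~\eqref{eq:Dgap}. Thus $D_{p,k}\to D_p$ uniformly, and $D_p$ is convex, continuous and nonincreasing.

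\subsection{Zero Rate}
At $r=0$ the waits are independent of the outcomes, so we may condition on them. With $\mu_j=\E[B_j]$,
\[
\Var B_{j+1}=q\Var B_j+pq\mu_j^2.
\]
Sum over $j\le k$ and use~\eqref{eq:run} for the boundary term. The total cost is
\[
\sum_{j\le k}[q\mu_j^2+(\mu_j-1)^2]-O(1)\ge\frac{kq}{1+q}-O(1).
\]
Constant waits $p/(1+q)$ attain this up to $O(1)$. Hence $D_p(0)=q/(1+q)$.

\subsection{Rates Near $h(p)$}
For the lower bound, fix $0<\eta<1/2$ and $\beta\ge\eta^{-2}$. Let $\omega(b)=2^{-\beta(b-1)^2}$. Since $B_j$ is a function of $(X^{j-1},W^j)$, any feasible law has
\[
k[h(p)-r]\le H(X^k|W^k)\le1+\sum_{j<k}H(X_j|B_j,W_{j+1}).
\]
Bound each conditional entropy by the cross entropy with weights proportional to $\omega(B_{j+1})$. This gives
\begin{align*}
H(X_j|B_j,W_{j+1})\le{}&\beta\E[(B_{j+1}-1)^2]\\
&+\E\log[\omega(W_{j+1})+\omega(W_{j+1}+B_j)].
\end{align*}
The logarithm never exceeds $1$. Suppose that $|B_j-1|\le\eta$. If both arguments of $\omega$ are more than $\eta$ from $1$, the logarithm is at most $0$. Otherwise one argument is at least $1-2\eta$ from $1$, and the logarithm is at most $2^{1-\beta(1-2\eta)^2}$. Apply Markov's inequality to $\{|B_j-1|>\eta\}$, take the infimum, and let $k\to\infty$. We obtain
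\begin{equation}\label{eq:gibbs}
h(p)-r\le(\beta+\eta^{-2})D_p(r)+2^{1-\beta(1-2\eta)^2}.
\end{equation}
Letting $\beta\to\infty$ shows that $D_p(r)=0$ forces $r\ge h(p)$. For $r=h(p)-\delta$, choose $\beta=(1+\eta)\log(1/\delta)/(1-2\eta)^2$. The last term of~\eqref{eq:gibbs} is then $2\delta^{1+\eta}$. Letting $\delta\downarrow0$ and then $\eta\downarrow0$ gives the lower bound in~\eqref{eq:Dasym}.

For the upper bound, group the attempts into turns. The first wait of a turn is $1$ and the others are $0$. A turn runs until its first success. An independent coin then adds one extra attempt with probability $\xi$. We have $B_j=0$ at extra attempts and $B_j=1$ at all others. The long-run number of turns per attempt is $p'=p/(1+p\xi)$, so the cost per attempt tends to $p'\xi$.

The waits are binary, so concavity gives $H(W^k)\le kh(p')+o(k)$. Given $X^k$, the waits reveal one coin per turn, so $H(W^k|X^k)=kp'h(\xi)+o(k)$. By uniform convergence and continuity,
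\[
D_p\bigl(h(p')-p'h(\xi)\bigr)\le p'\xi.
\]
At $\xi=0$ this gives $D_p(h(p))=0$. The argument of $D_p$ is continuous in $\xi$ and equals $h(p)-p\xi\log(1/\xi)+O(\xi)$. This gives the upper bound in~\eqref{eq:Dasym}.\hfill\IEEEQED

\section{Proofs of Theorems~\ref{thm:deadline}(a) and~\ref{thm:aoi}(a)}\label{app:converse}
Let $Q_T=(U,Y^T)$. It determines all attempt times up to $T$. Suppose that $\Xi_1,\Xi_2,\dots$ and $U$ are mutually independent. The chain rule and Kraft's inequality give
\begin{equation}\label{eq:budget}
\sum_lI(\Xi_l;Q_T)\le H(Y^T|U)\le RT+o(T).
\end{equation}
Let $K_i$ be the number of attempts by node $i$ up to time $T$. Then $\sum_iK_i\le T$.

\subsection{Deadlines}
For $d_i\le t\le T$, let $N_{it}$ count node $i$'s attempts in the window of $d_i$ slots that ends at $t$. Put $n_{it}=\E[N_{it}]$ and $\eps_{it}=\Prb[a_i(t)\ge d_i]$.

For each node $i$, choose a residue modulo $d_i$ and keep only the windows whose end $t$ has that residue. The kept windows of a node are disjoint. We may therefore generate its outcomes in each kept window from a separate i.i.d.\ sequence, without changing the law of the network. Let $G_{it}$ be the index of the first success in that sequence. The $G_{it}$ and $U$ are mutually independent.

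The event $\{N_{it}=j\}$ depends on the window's sequence only through its first $j$ entries. So $(G_{it},N_{it})$ is a stopping rule, with $\Prb[N_{it}<G_{it}]=\eps_{it}$. Since $N_{it}$ is a function of $Q_T$,
\[
I(G_{it};Q_T)\ge I(G_{it};N_{it})\ge J_{p_i}(n_{it},\eps_{it}).
\]
Apply~\eqref{eq:budget} and average over all choices of residues:
\[
\sum_i\frac1{d_i}\sum_{t=d_i}^TJ_{p_i}(n_{it},\eps_{it})\le RT+o(T).
\]
Let $\bar n_i$ and $\bar\eps_i$ be the averages of $n_{it}$ and $\eps_{it}$ over $t$. Convexity gives $\sum_iJ_{p_i}(\bar n_i,\bar\eps_i)/d_i\le R+o(1)$. Each attempt by node $i$ lies in at most $d_i$ windows, so $\sum_i\bar n_i/d_i\le1+o(1)$. Also $\limsup_T\bar\eps_i\le\eps_i$. Pass to a subsequence on which all these averages converge. Lower semicontinuity and monotonicity of $J_{p_i}$ give~\eqref{eq:region}.\hfill\IEEEQED

\subsection{Age of Information}
Now generate all outcomes of node $i$ from one sequence $X^{(i)}$. By~\eqref{eq:budget}, along some subsequence of $T$,
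\[
\E[K_i]/T\to x_i,\qquad I(X^{(i)};Q_T)/T\to y_i
\]
for all $i$, with $\sum_ix_i\le1$ and $\sum_iy_i\le R$.

Fix a node and drop its index. Let $t_1<\dots<t_K$ be its attempt times up to $T$, with $t_0=0$. Put $W_j=(t_j-t_{j-1})/(2\Delta)$ for $j\le K$ and $W_j=0$ for $j>K$. A success at attempt $j\le K$ ends an inter-update interval of length $2\Delta B_j$.

The updates cut $[0,T]$ into intervals with lengths $Z_l$, the last of which may be incomplete. We have $\sum_lZ_l=T$ and $\sum_lZ_l^2/2\le\int_0^T\Delta(t)\,dt$. With $\gamma(b)=2b-b^2=1-(b-1)^2$, it follows that
\begin{align*}
\frac{T}{2\Delta}-o(T)&\le\E\sum_l\gamma\Bigl(\frac{Z_l}{2\Delta}\Bigr)
\le1+\E\sum_{j\le K}X_j\gamma(B_j)\\
&=1+p\,\E\sum_{j\le K}\gamma(B_j).
\end{align*}
The equality holds because $X_j$ is independent of $B_j$ and $\mathbf 1\{K\ge j\}$ jointly. Since $\gamma\le1$, this shows that $x>0$.

Truncate the waits at $1$, which does not decrease any $\gamma(B_j)$. Fix $k$ and extend the sum to $K'=k\lceil K/k\rceil$. By~\eqref{eq:run}, this changes its expectation by at most
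\[
k\,\E\Bigl[\max_{j\le T+k}L_j^2\Bigr]=O(\log^2T).
\]
The pair $(W^j,\min(K,j))$ is determined by $U$, the other nodes' sequences and $X^{j-1}$. So Lemma~\ref{lem:split} applies with $Q=Q_T$. Divide by $T$ and use the continuity of $D_{p,k}$ to get
\[
\frac1{2\Delta}\le px\,[1-D_{p,k}(y/x)].
\]
Let $k\to\infty$ and put $r=y/x$. This is~\eqref{eq:aoi}.\hfill\IEEEQED

\section{Proofs of Theorems~\ref{thm:deadline}(b) and~\ref{thm:aoi}(b)}\label{app:direct}
We use the following result~\cite[Sec.~III]{LEG}. Let $(O,A)$ be finite-valued, with $I=I(O;A)$. An encoder observes $O$ and shares randomness, independent of $O$, with a decoder. It can send a prefix-free word from which the decoder generates $A$ with exactly the prescribed conditional law given $O$. The mean length of the word is at most
\begin{equation}\label{eq:leg}
I+\log(I+1)+5.
\end{equation}

\subsection{From One Node to the Network}
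Time will be divided into frames. A \emph{cycle rule} is a joint law of i.i.d.\ outcomes $X$ and a word $\Gamma$ from a finite prefix-free set of nonempty binary words. The letters of $\Gamma$ are commands for successive frames: $1$ means make one attempt, and $0$ means stay silent. Given the earlier letters, the law of the next letter must depend on $X$ only through the outcomes of attempts already made. Define
\[
\nu=\frac{\E[\text{number of ones in }\Gamma]}{\E|\Gamma|},\qquad
\iota=\frac{I(X;\Gamma)}{\E|\Gamma|}.
\]
Repeat the rule in independent cycles, and consider the stationary two-sided version. Let $g=m-m'$, where $m$ is a fixed frame and $m'$ is the last frame before $m$ with an update.

\begin{lemma}\label{lem:lift}
Fix a cycle rule for each class. Let $R,\sigma>0$ satisfy $\sum_c\alpha_c\nu_c<\sigma$ and $\sum_c\alpha_c\iota_c<R\sigma$. Put $F=\lceil\sigma M\rceil$. For all large $M$, there is a protocol with feedback rate at most $R$ such that each node $i$ of class $c$ has
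\begin{align}
V_i(jF)&\le\Prb[g_c\ge j]+o(1)\quad\text{for each fixed }j,\label{eq:liftV}\\
\Delta_i/M&\le\sigma(\E[g_c]+1)+o(1)\quad\text{if }\E[g_c]<\infty.\label{eq:liftA}
\end{align}
\end{lemma}
\begin{IEEEproof}
Before a frame, let $C$ be the commands a node has received in its current cycle. Let $O$ be its outcomes in that cycle, and let $A$ be its next command. The pair $(C,O)$ is a finite Markov chain. The stationary probability of a state is the probability that a cycle visits it, divided by $\E|\Gamma|$. The chain rule for $I(X;\Gamma)$ therefore gives $I(O;A|C)=\iota$ in stationarity.

Use $U$ to start the nodes independently in stationarity and to draw their first commands. In each frame, the nodes commanded to transmit do so in index order, one per slot. If there are fewer than $F$ of them, pad the frame with idle slots to length $F$. If there are more than $F$, say that the frame \emph{overflows}. Every frame has length between $F$ and $\rho F$, where $\rho=\max(1,1/\sigma)$.

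At the end of a frame, all nodes know the vector $\mathbf C$ of command histories. The sink also knows the vector $\mathbf O$ of outcomes. Using fresh shared randomness, it applies~\eqref{eq:leg}, conditionally on $\mathbf C$, to generate the next commands $\mathbf A$ from the product of the nodes' conditional laws. It is silent at all other times. The simulation is exact, so the nodes' chains remain independent and stationary. Hence
\[
I(\mathbf O;\mathbf A|\mathbf C)=M\sum_c\alpha_c\iota_c.
\]
By~\eqref{eq:leg} and concavity, the mean word length exceeds this by at most $O(\log M)$. So it is at most $RF$ for large $M$. The first $T$ slots lie in the first $\lceil T/F\rceil$ frames, so the feedback rate is at most $R$.

The number of attempts in a frame is a sum of $M$ independent indicators, with mean $M\sum_c\alpha_c\nu_c$. By Chebyshev's inequality, a frame overflows with probability $o(1)$.

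Extend the chains to a fictitious stationary past, which can only increase the ages. If $g<j$ in frame $m$ and none of frames $m-j+1,\dots,m$ overflows, then $a_i(t)<jF$ throughout frame $m$. So the mean number of slots in the frame with $a_i(t)\ge jF$ is at most $F(\Prb[g\ge j]+o(1))$. This gives~\eqref{eq:liftV}.

Let $E$ be the event that one of frames $m-g,\dots,m$ overflows. The sum of $a_i(t)$ over frame $m$ is at most $F^2(g+1)(1+\rho^2\mathbf 1_E)$. The law of $g$ does not depend on $M$. So if $\E[g]<\infty$, then $\Prb[E]\to0$ and $\E[(g+1)\mathbf 1_E]\to0$. This gives~\eqref{eq:liftA}.
\end{IEEEproof}

\subsection{Deadlines}
For class $c$, take a stopping rule that attains $J_{p_c}(n_c,\eps_c)$, and replace $N$ by $\min(N,k)$. The result is a stopping rule with no larger mean or mutual information. Its failure probability is at most $\eps_c+q_c^k$. Choose $k$ so that $q_c^k<\delta/2$ for all $c$.

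For large $\ell$, let a cycle have $\ell_c=\lceil\ell\theta_c\rceil\ge k$ frames, with attempts in the first $\min(N,k)$ of them. Then
\[
\nu_c\le\frac{n_c}{\ell\theta_c},\qquad
\iota_c\le\frac{J_{p_c}(n_c,\eps_c)}{\ell\theta_c}.
\]
By~\eqref{eq:regionc}, Lemma~\ref{lem:lift} applies with $\sigma=(1+\delta/2)/\ell$.

Any $\ell_c+k-1$ consecutive frames contain the first $k$ frames of a cycle. The cycles have fixed length, so their positions are independent of their contents. Hence $\Prb[g_c\ge\ell_c+k]\le\eps_c+\delta/2$. For $\ell$ large and then $M$ large, $(\ell_c+k)F\le(1+\delta)\theta_cM$. Now~\eqref{eq:liftV} proves the claim.\hfill\IEEEQED

\subsection{Age of Information}
Fix $0<\eta<1/2$ and a class, and drop the class index. By~\eqref{eq:Dgap} and~\eqref{eq:carry}, there is a causal block with waits in $[0,1]$ and $I(X^k;W^k)\le kr$ whose two-sided i.i.d.\ concatenation has mean cost at most $D_p(r)+\eta$ per attempt. This is less than $1$, because $D_p(0)<1/2$. So the mean wait $\bar w$ is positive.

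For large $\ell$, put $\ell'=\ell/(x\bar w)$. Let a cycle consist of one block, with attempt $j$ made $\lfloor\ell'W_j\rfloor+1$ frames after the preceding attempt. Causality of the waits makes this a cycle rule. It satisfies
\[
\ell/x\le1/\nu\le\ell/x+1,\qquad\iota\le r\nu.
\]
So Lemma~\ref{lem:lift} applies with $\sigma=(1+\eta)/\ell$.

Let $B'_j$ be the number of frames since the last update, at attempt $j$. Then $|B'_j/\ell'-B_j|\le L_j/\ell'$. Let $m_1$ and $m_2$ be the averages over a block of $\E[B'_j]$ and $\E[(B'_j)^2]$. As $\ell\to\infty$,
\[
\frac{m_1^2}{m_2}\ge\frac{2m_1}{\ell'}-\frac{m_2}{(\ell')^2}\ge1-D_p(r)-\eta-o(1).
\]
Averaging~\eqref{eq:B} over a block gives $1/\nu=pm_1$. Over an inter-update interval of $Z$ frames, the values of $g$ sum to $Z(Z+1)/2$. Attempt $j$ ends such an interval, with $Z=B'_j$, with probability $p$ independently of $B'_j$. The ergodic theorem thus gives
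\[
\E[g]=\frac{m_2}{2m_1}+\frac12\le\frac{(1+o(1))\,\ell}{2px[1-D_p(r)-\eta]}.
\]
Substitute this in~\eqref{eq:liftA}. Choose $\eta$ small, then $\ell$ large, and then $M$ large.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
\begin{IEEEproof}
Suppose that $\max_i\Delta_i\le\phi A_\infty M$, and take $x_i,r_i$ from Theorem~\ref{thm:aoi}(a). Define $x_c$ and $r_c$ by $\alpha_cx_c=\sum_{i\in c}x_i$ and $\alpha_cx_cr_c=\sum_{i\in c}x_ir_i$. Convexity of $D_{p_c}$ and~\eqref{eq:aoi} give
\[
\alpha_cx_c[1-D_{p_c}(r_c)]\ge w_c/\phi.
\]
The constraints on slots and feedback then show that $\phi$ is at least both terms in~\eqref{eq:Phi}. Reducing $r_c$ to $\min(r_c,h(p_c))$ increases neither term. Thus $\phi\ge\Phi(R)$.

The minimum in~\eqref{eq:Phi} is attained, by continuity. At a minimizer, put $\alpha_cx_c=w_c/[\Phi(R)(1-D_c)]$ and apply Theorem~\ref{thm:aoi}(b). This proves convergence to $\Phi(R)$.

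\emph{Claim 1.} The first term in~\eqref{eq:Phi} is at least $1$. By Lemma~\ref{lem:D}, it equals $1$ exactly when $r_c=h(p_c)$ for all $c$. The second term is then $R^*/R$.

\emph{Claim 2.} Let $f(\delta)=\delta/\log(1/\delta)$, with $f(0)=0$. It is convex and increasing on $[0,1)$. With $R=R^*-\delta$ and $r_c=h(p_c)-\delta$, both terms in~\eqref{eq:Phi} are weighted averages of the numbers $1/(1-D_c)$. So~\eqref{eq:Dasym} gives $\Phi\le1+(1+o(1))f(\delta)$.

For the reverse bound, write a minimizer as $r_c=h(p_c)-\delta_c$. Since $\Phi\to1$, the first term forces every $\delta_c\to0$. The second term gives
\[
R^*-\sum_cw_c\delta_c\le(R^*-\delta)(1+O(f(\delta))),
\]
so $\sum_cw_c\delta_c\ge(1-o(1))\delta$. By the first term, \eqref{eq:Dasym} and Jensen's inequality,
\[
\Phi-1\ge(1-o(1))\sum_cw_cf(\delta_c)\ge(1-o(1))f(\delta).
\]

\emph{Claim 3.} Taking every $r_c=0$ gives
\[
\Phi(R)\le\sum_cw_c(2-p_c)=2-\Bigl(\sum_c\frac{\alpha_c}{p_c}\Bigr)^{-1}.
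\]
So a minimizer has $\sum_cw_cr_c\le2R$. As $R\downarrow0$, continuity makes its first term tend to this upper bound.

\emph{Claim 4.} The objective is $\max(1,r/R)/[1-D_p(r)]$. It is nonincreasing for $r\le R$. It is nondecreasing for $r\ge R$, because $1-D_p$ is concave and positive. Its minimum over $[0,h(p)]$ is therefore $1/[1-D_p(R)]$.
\end{IEEEproof}

\end{document}
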